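\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{A Resonant Maximum Principle for Optimal Control Problems
Involving a General Measure Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an averaging lemma for convolution operators whose kernel is a finite
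matrix-valued measure. From it we derive a strong maximum principle with an
arbitrary control set and with endpoint and isoperimetric constraints. A measure
kernel may transmit fast oscillations of the control to the state. The principle
contains one inequality for each such resonance, all with the same multipliers.
The dynamics is $C^1$ and Lipschitz in the state, with a contraction condition if
the kernel has an atom at the origin. Controls satisfy a regularity condition:
they may be the piecewise continuous ones if the kernel has finitely many atoms,
and the bounded measurable ones if it has no singular continuous part. Pointwise
state constraints are allowed on outputs that are not reached by the atoms or by
the resonances considered. Pontryagin's maximum condition follows for atomless
kernels, fails for some problem whenever there is an atom, and can be strictly
weaker than the new principle for singular kernels. For fractional systems with a
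real general analytic kernel, taken in integrated form, the result strengthens the
weak principle of Nda\"{\i}rou and Torres and covers the limiting order $\alpha=0$.
\end{abstract}

\section{Introduction}

Rapid switching between controls is one of the oldest devices of optimal control.
The dynamics averages the oscillation, so the state feels only a convex
combination of velocities. This hidden convexity is the reason why the Hamiltonian
is maximized over an arbitrary control set \cite{Gam,Warga}. When there are
delays, the switching has to be adapted to the lags \cite{WZ}.

For a system with memory, the response to a fast oscillation is governed by the
Fourier transform of the kernel. An integrable kernel damps all high frequencies.
For a measure one has only a weaker statement, Wiener's theorem \cite{Katz}, and
some frequencies may survive. Their weak limits are known in harmonic analysis as
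generalized characters \cite{HMP}. This paper combines these limits with rapid
switching.

Our starting point is the fractional calculus with general analytic kernels of
Fernandez, \"Ozarslan and Baleanu (FOB) \cite{FOB}. Nda\"{\i}rou and Torres
\cite{NT} gave a weak maximum principle for FOB systems: with unconstrained
piecewise continuous controls and a free endpoint, $\nabla_uH=0$ along an optimal
process. They later treated combined operators and convex control sets \cite{NT2}.
Strong principles are due to Bergounioux and Bourdin \cite{BB} for Caputo systems
with terminal constraints, to Lin and Yong \cite{LY} for weakly singular Volterra
equations, to Moon \cite{Moon} for such equations with state constraints, and to
Hamaguchi \cite{Ham} for stochastic Volterra equations.

In these works the kernel of the integrated state equation is a function. Two
natural families of fractional derivatives lead instead to measures. Derivatives
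with a bounded kernel, such as those of Caputo--Fabrizio and Atangana--Baleanu,
correspond to the FOB order $\alpha=0$ and produce an atom. Weak principles for
them are given in \cite{Zine}. Derivatives with an unbounded nonincreasing kernel
may produce a singular continuous measure (Example~\ref{ex:sing}).

We therefore study the system $x=\xi+\mu*f(\cdot,x,u)$, where $\mu$ is a finite
matrix-valued measure. A \emph{resonance} of $\mu$ is a function $a$, with values
in $[0,1]$, that describes the part $a\mu$ of the kernel which is transparent to a
sequence of high frequencies. Our main result, Theorem~\ref{thm:main}, provides one
set of multipliers such that
\[
\int_0^T\big[H(t,z,u)-H(t,x^*,u^*)-\nabla_xH(t,x^*,u^*)\cdot(z-x^*)\big]\,dt\le0
\]
for every control $u$ and every resonance $a$, where
\[
z=x^*+(a\mu)*\big(f(\cdot,z,u)-f(\cdot,x^*,u^*)\big).
\]
In general the adjoint variables are measures, and the integral is read accordingly.
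The hypotheses are (H1)--(H4) in Section~\ref{sec:main}. They require Lipschitz
dynamics, a contraction condition for an atom at the origin, and controls that are
regular in the sense of Definition~\ref{def:reg}. A state constraint may be imposed
on an output $Px$ with $P\mu$ atomless, and then only resonances with $aP\mu=0$
are admitted.

The indicator of the set of atoms is always a resonance, and it yields a pointwise
condition. For atomless kernels this is Pontryagin's condition. For every kernel
with an atom, Pontryagin's condition is false for some problem. Further resonances
give information that it does not contain: we exhibit a fractional derivative with
an unbounded kernel for which every local solution of an unconstrained Lagrange
problem is global, without any convexity.

For absolutely continuous $\mu$ our conclusion is of the known type
\cite{BB,LY,Moon}, and the last two papers also allow kernels that are not of
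convolution form. The idea of following a finite jump of the state, instead of
linearizing it, is known for implicit systems \cite{DL}, which are analogous to an
atom at the origin, and for neutral systems \cite{Mel}, which are analogous to an
atom at a positive lag. The multiplier rule and the compactness argument that we
use are classical \cite{Gam,Warga,DO}. To our knowledge, the principle for a
general measure, the conditions attached to resonances and their validity with
common multipliers are new.

Section~\ref{sec:prelim} relates fractional derivatives to measure kernels and
defines regular functions and resonances. Section~\ref{sec:fund} contains the
tools, the main one being the averaging Lemma~\ref{lem:avg}. In
Section~\ref{sec:main} we study continuity and differentiability of solutions
(Lemmas~\ref{lem:chat} and~\ref{lem:diff}) and prove the maximum principle
(Theorem~\ref{thm:main}). We then give its pointwise and fractional forms
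(Corollaries~\ref{cor:point} and~\ref{cor:frac}), discuss its sharpness, and apply
it to the calculus of variations (Corollary~\ref{cor:cv}).

\section{Preliminaries}
\label{sec:prelim}

We work on $[0,T]$ and extend functions by zero outside this interval. Unless
stated otherwise, measures are finite Borel measures on $[0,T]$, and an integrable
function is identified with the measure having that density. Convolutions are
restricted to $[0,T]$, and
\[
(\omega*v)(t)=\int_{[0,t]}\omega(ds)\,v(t-s).
\]
Matrices carry the operator norm, $|\omega|$ is the variation of $\omega$, and
$\|v\|=\sup_t|v(t)|$ is the supremum over all points.

\begin{definition}
Let $\ell\in L^1(0,T)$ and let $\xi$ be an initial value. We put
\[
{}_CD^\ell_{0+}x=\frac{d}{dt}\,\ell*(x-\xi),\qquad
I^\ell_{T-}\lambda(t)=\int_t^T\ell(s-t)\lambda(s)\,ds,\qquad
{}_{RL}D^\ell_{T-}\lambda=-\frac{d}{dt}I^\ell_{T-}\lambda .
\]
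A \emph{resolvent} of $\ell$ is a measure $\mu$ with $\mu*\ell=1$ a.e.
\end{definition}

\begin{remark}
\label{rem:int}
If $x$ is absolutely continuous and $x(0)=\xi$, then ${}_CD^\ell_{0+}x=\ell*x'$.
The FOB derivatives of \cite{FOB,NT} correspond to
$\ell(t)=t^{-\alpha}\bar A(t^\beta)$. Convolving with $\mu$ or with $\ell$ shows
that $\ell*(x-\xi)=1*F$ is equivalent to $x=\xi+\mu*F$ a.e. We always understand
${}_CD^\ell_{0+}x=F$ in this integrated form. Unlike \cite{NT}, we do not ask states
or adjoints to be piecewise $C^1$, since a jump of the control at $\tau$ generally
creates a term $(t-\tau)^\alpha$. If $\mu$ has an atom at $0$, then $\xi$ is the
state just before time $0$.
\end{remark}

\begin{lemma}[Resolvents]
\label{lem:res}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\ell(t)=t^{-\alpha}\bar A(t^\beta)$, where $0\le\alpha<1$,
$\beta>0$, and $\bar A(z)=\sum\bar a_nz^n$ has real coefficients, radius of
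convergence larger than $T^\beta$, and $\bar a_0\ne0$. Then $\ell$ has a resolvent
$M_0\delta_0+k(t)\,dt$ with $k\in L^1$. Here $M_0=0$ if $\alpha>0$, and
$M_0=1/\bar a_0$ if $\alpha=0$.
\item[(ii)] Let $\ell:(0,\infty)\to[0,\infty)$ be nonincreasing, integrable near
$0$ and not identically zero. Then $\ell$ has a positive resolvent on $[0,T)$, which
is atomless if and only if $\ell$ is unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\omega_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$, $\omega_0=\delta_0$ and
$b_n=\bar a_n\Gamma(1-\alpha+n\beta)$. Then
\[
\ell=b_0\,\omega_{1-\alpha}*(\delta_0+h),\qquad
h=b_0^{-1}\sum_{n\ge1}b_n\omega_{n\beta}.
\]
The series converges in $L^1$ because $\Gamma(1-\alpha+n\beta)/\Gamma(1+n\beta)$
is bounded. Since $\int e^{-\gamma t}|h|\,dt<1$ for large $\gamma$, the Neumann
series gives an inverse $\delta_0+h'$ of $\delta_0+h$ with $h'\in L^1$. Take
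$\mu=b_0^{-1}\omega_\alpha*(\delta_0+h')$.

(ii) Denote Laplace transforms by hats. The function $s\hat\ell(s)$ is a nonzero
Bernstein function. The reciprocal of such a function is the Laplace transform of a
locally finite positive measure $\mu$ on $[0,\infty)$, its potential measure
\cite[Chapter~5]{SSV}. Hence $\mu*\ell=1$ a.e. If $h$ is an atom, then
$\mu(\{h\})\ell(t-h)\le1$ for a.e.\ $t>h$, so $\ell$ is bounded. If $\ell$ is
bounded, then $1\le\ell(0+)\mu([0,t])$ for a.e.\ $t$, so $0$ is an atom.
\end{proof}

\begin{notation}
From now on $\mu$ is any measure with values in $\R^{n\times d}$ and
$\mu(\{T\})=0$. A scalar kernel stands for that multiple of the identity matrix. We
write $D$ for the set of atoms, $M_h=\mu(\{h\})$, $\mu_d=\one_D\mu$,
$\mu_c=\mu-\mu_d$ and $\sigma=|\mu|+ds$. The countable set $S\subset[0,T]$ consists
of $0$ and of the finite sums of elements of $D$ that do not exceed $T$. Finally,
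$Z=T-S$.
\end{notation}

\begin{definition}
\label{def:reg}
A bounded Borel function $v$ on $[0,T]$ is \emph{regular} if $t\mapsto v(t-\cdot)$
is continuous from $[0,T]$ to $L^1(|\mu_c|)$.
\end{definition}

\begin{lemma}
\label{lem:reg}
\leavevmode
\begin{enumerate}
\item[(i)] Piecewise continuous functions are regular. If $\mu_c$ is absolutely
continuous, every bounded Borel function is regular.
\item[(ii)] Regularity is preserved by changes on countable sets, uniform limits,
compositions $G(\cdot,v_1,\dots,v_l)$ with $G$ continuous, and convolution with a
measure. If $v$ is regular, then $\mu_c*v$ is continuous.
\item[(iii)] Let $\mathcal F$ be a $\|\cdot\|$-compact set of regular functions and
let $b\in L^1(\sigma)$. Then $\{b\,F(t-\cdot):F\in\mathcal F,\ t\in[0,T]\}$ is
relatively compact in $L^1(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For uniformly bounded functions, $L^1$ convergence is the same as convergence in
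measure. If $v$ is piecewise continuous and $t'\to t$, then $v(t'-s)\to v(t-s)$ for
all but finitely many $s$. For any bounded Borel $v$, the convergence holds in
Lebesgue measure. This gives (i), and (ii) is immediate except for the statement on
convolution with a measure $\omega$. For that, write
$(\omega*v)(t-\cdot)=\int\omega(ds)\,v(t-s-\cdot)$ and use dominated convergence.
The map $t\mapsto v(t-\cdot)\in L^1(|\mu_c|)$ vanishes for $t\le0$, so it is
continuous on $(-\infty,T]$.

For (iii), take a sequence $(F_l,t_l)$. Along a subsequence, $F_l\to F$ uniformly,
$t_l\to t$, and $F(t_l-\cdot)$ converges a.e.\ for $|\mu_c|+ds$. By a diagonal
argument we may assume that it also converges at each point of $D$. Dominated
convergence applies.
\end{proof}

\begin{definition}
\label{def:resonance}
A Borel function $a:[0,T]\to[0,1]$ is a \emph{resonance} of $\mu$ if there are real
numbers $N_j\to\infty$ such that
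\[
\int e^{2\pi\ii lN_js}\psi(s)\,\sigma(ds)\longrightarrow\int a\psi\,d\sigma
\qquad\text{for all }\psi\in L^1(\sigma)\text{ and all integers }l\ne0 .
\]
\end{definition}

\begin{remark}
\label{rem:res}
Taking $\psi=\one_{\{h\}}$ shows that $a(h)=1$ for $h\in D$. By the
Riemann--Lebesgue lemma, $a=0$ Lebesgue-a.e. Thus resonances can differ only on the
singular continuous part of $\mu$.
\end{remark}

\begin{theorem}[Wiener, see \cite{Katz}]
\label{thm:wiener}
If $\omega$ is a finite complex measure on $\R$ without atoms, then
\[
\frac1R\int_{-R}^R\Big|\int e^{2\pi\ii Ns}\omega(ds)\Big|^2dN\longrightarrow0
\qquad\text{as }R\to\infty .
\]
\end{theorem}

\section{Fundamental Properties}
\label{sec:fund}

The first two lemmas are standard. They replace the duality relation and the
Gr\"onwall inequality of \cite{NT}.

\begin{lemma}[Duality]
\label{lem:dual}
For a matrix measure $\omega$ and a vector measure $p$, the measure
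$(\omega^\star p)(E)=\int\omega(t-E)^\top p(dt)$ satisfies
\[
\int v\cdot d(\omega^\star p)=\int(\omega*v)\cdot dp
\]
for all bounded Borel $v$. If $p\in L^1$, then $\omega^\star p$ has the density
$\int\omega(ds)^\top p(t+s)$. If moreover $\omega$ is a resolvent of $\ell$, then
$I^\ell_{T-}(\omega^\star p)(t)=\int_t^Tp(s)\,ds$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
All three statements follow from Fubini's theorem. In the last one, the left side
equals $\int_t^T(\omega*\ell)(s-t)p(s)\,ds$.
\end{proof}

\begin{lemma}[Gr\"onwall's inequality]
\label{lem:gron}
Let $\kappa$ be a positive measure with $\kappa(\{0\})<1$. Then
$\bar\kappa:=\int e^{-\gamma s}\kappa(ds)<1$ for some $\gamma>0$, and
$R_\kappa=\sum_{j\ge0}\kappa^{*j}$ is a finite measure. If $e$ and $r$ are bounded
Borel functions with $e\le r+\kappa*e$, then $e\le R_\kappa*r$.
\end{lemma}

\begin{proof}
As $\gamma\to\infty$, the integral tends to $\kappa(\{0\})$. Also,
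$\kappa^{*j}([0,T])\le e^{\gamma T}\bar\kappa^{\,j}$. Iteration gives
$e\le\sum_{j<l}\kappa^{*j}*r+\kappa^{*l}*e$, and the last term tends to zero.
\end{proof}

\begin{lemma}[The minimal resonance]
\label{lem:min}
The function $\one_D$ is a resonance of $\mu$.
\end{lemma}

\begin{proof}
Let $(h_i)$ be a sequence containing all atoms, and let $(\psi_i)$ be dense in
$L^1(\sigma_c)$, where $\sigma_c=|\mu_c|+ds$. It suffices to find, for each $j$, a
number $N=N_j\ge j$ such that, for $i\le j$ and $0<|l|\le j$,
\begin{equation}
\label{eq:freq}
\operatorname{dist}(Nh_i,\mathbb Z)\le\frac1j
\qquad\text{and}\qquad
\Big|\int e^{2\pi\ii lNs}\psi_i\,d\sigma_c\Big|\le\frac1j .
\end{equation}
Let $\T=\R/\mathbb Z$ and divide $\T^j$ into $j^j$ cubes of side $1/j$. For one of
them, the set $A$ of $N\in[0,R]$ with $(Nh_1,\dots,Nh_j)$ in that cube has measure
at least $Rj^{-j}$. Fix $N'\in A$. The numbers $|N-N'|$, $N\in A$, satisfy the
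first conditions in \eqref{eq:freq} and fill a subset of $[0,R]$ of measure at least
$Rj^{-j}/2$. By Theorem~\ref{thm:wiener}, the second conditions fail only on a
subset of $[0,R]$ of measure $o(R)$. So $N_j$ exists once $R$ is large.
\end{proof}

A \emph{box} in $\T^k$ is a product of $k$ arcs. We allow the empty arc and the
whole circle, regarded as arcs with two coinciding endpoints. A box is
\emph{$\varepsilon$-separated} if the endpoints of all its sides are at distance at
least $\varepsilon$ from $0$.

\begin{lemma}[Averaging]
\label{lem:avg}
Let $a_1,\dots,a_k$ be resonances, and define probability measures on $\T^k$ by
\[
Q_s=\bigotimes_{i=1}^k\big(a_i(s)\,\delta_0+(1-a_i(s))\,d\theta\big),
\qquad s\in[0,T].
\]
There are vectors $N_j\in[1,\infty)^k$ such that $N_js\to0$ in $\T^k$ for each
$s\in S$, and such that the following holds. For every $\varepsilon>0$ and every
relatively compact $\Psi\subset L^1(\sigma)$,
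\begin{equation}
\label{eq:avg}
\int\big(\one_\Theta(N_js)-Q_s(\Theta)\big)\psi(s)\,\sigma(ds)\longrightarrow0
\end{equation}
uniformly in $\psi\in\Psi$ and in $\varepsilon$-separated boxes $\Theta$. If
$a_i\psi=0$ for all $i$ and all $\psi\in\Psi$, the convergence is uniform over all
boxes.
\end{lemma}

\begin{proof}
We first choose $N_j$ so that, for all $l\in\mathbb Z^k$ and $\psi\in L^1(\sigma)$,
\begin{equation}
\label{eq:joint}
\int e^{2\pi\ii\,l\cdot N_js}\psi\,d\sigma\longrightarrow
\int\Big(\prod_{i:\,l_i\ne0}a_i\Big)\psi\,d\sigma .
\end{equation}
Consider finitely many pairs $(l,\psi)$. On the right side, replace the factors
$a_i$ by $e^{2\pi\ii l_iN^is}$ successively for $i=1,\dots,k$. At each step the
remaining factors form a fixed function in $L^1(\sigma)$. By
Definition~\ref{def:resonance}, we can therefore choose $N^i\ge1$ making all the
errors as small as we wish. Separability of $L^1(\sigma)$ now gives
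\eqref{eq:joint}. Taking $\psi=\one_{\{h\}}$ shows that $N_jh\to0$ for $h\in D$, and
hence $N_js\to0$ for $s\in S$.

For a bounded Borel function $\chi$ on $\T^k$, put
\[
E_j(\chi,\psi)=\int\Big(\chi(N_js)-\int\chi\,dQ_s\Big)\psi(s)\,\sigma(ds).
\]
By \eqref{eq:joint}, $E_j(\chi,\psi)\to0$ for trigonometric polynomials $\chi$. The
convergence extends to continuous $\chi$ and is uniform on compact subsets of
$C(\T^k)$.

Let $\psi\ge0$ and $0<\delta<\varepsilon$. Bound the indicator of each side of
$\Theta$ from below and from above by $[0,1]$-valued $\delta^{-1}$-Lipschitz
functions that agree with it at distance more than $\delta$ from the endpoints.
Their products $\chi^-\le\one_\Theta\le\chi^+$ lie in a compact subset of $C(\T^k)$
that does not depend on $\Theta$. We have $\int(\chi^+-\chi^-)\,dQ_s\le4k\delta$ if
$\Theta$ is $\varepsilon$-separated. The same bound holds for every box when all
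$a_i(s)$ vanish. In both cases of the statement, then,
\[
E_j(\chi^-,\psi)-4k\delta\|\psi\|_{L^1}\le E_j(\one_\Theta,\psi)
\le E_j(\chi^+,\psi)+4k\delta\|\psi\|_{L^1}.
\]
Since $\delta$ is arbitrary, \eqref{eq:avg} holds uniformly in $\Theta$ for each
$\psi\ge0$, and by linearity for each $\psi$. Uniformity on $\Psi$ follows from
$|E_j(\one_\Theta,\psi)|\le\|\psi\|_{L^1}$.
\end{proof}

We also need a form of the classical multiplier rule \cite{Gam,Warga}.

\begin{lemma}[Multiplier rule]
\label{lem:mult}
Let $\Omega$ be a compact metric space and $\Pi=[0,\delta]^k$. Let
$G=(G_1,G_2):\Pi\to C(\Omega)\times\R^l$ satisfy $G_1(0)\ge0$, $G_2(0)=0$ and
$G(\rho)=G(0)+A\rho+o(|\rho|)$, with $A=(A_1,A_2)$ linear. Suppose that $G$ is a
uniform limit of continuous maps $G^j$, none of which takes a value $(y,0)$ with
$y>0$ on $\Omega$. Then there are a positive measure $\nu$ on $\Omega$ and
$c\in\R^l$, not both zero, such that
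\[
\int G_1(0)\,d\nu=0,\qquad \int A_1\rho\,d\nu+c\cdot A_2\rho\le0\quad(\rho\in\Pi).
\]
\end{lemma}

\begin{proof}
If $A_2$ is not onto, take $\nu=0$ and $c\neq0$ orthogonal to its range. Otherwise
the convex set
\[
W=\{(G_1(0)+A_1\rho-y,\,A_2\rho):\rho\in\Pi,\ y>0\}
\]
has interior points, as one sees by taking $y$ near a large constant. If
$0\notin\operatorname{int}W$, some nonzero functional $(\nu,c)$ is nonpositive on
$W$. Letting $y$ grow gives $\nu\ge0$, and letting $y\to0$ gives
$\int(G_1(0)+A_1\rho)\,d\nu+c\cdot A_2\rho\le0$. Since $G_1(0)\ge0$, this is the
claim.

Suppose that $0\in\operatorname{int}W$. Choose a simplex $\Sigma\subset\R^l$ with
$0$ in its interior and $\{0\}\times\Sigma\subset W$. Interpolating between the
vertices gives an affine map $\rho:\Sigma\to\Pi$ and $\varepsilon>0$ with
$A_2\rho(v)=v$ and $G_1(0)+A_1\rho(v)\ge2\varepsilon$. For small $s>0$ we have
$G_1(s\rho(v))\ge s\varepsilon$, and $v-G_2(s\rho(v))/s\to0$ uniformly as $s\to0$.
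Fix $s$ small and then $j$ large. Then $G^j_1(s\rho(v))>0$, and
$v\mapsto v-G^j_2(s\rho(v))/s$ maps $\Sigma$ continuously into itself. At a Brouwer
fixed point $G^j_2(s\rho(v))=0$, which contradicts the hypothesis.
\end{proof}

\section{Main Results}
\label{sec:main}

Let $U\subset\R^m$ be any nonempty set, $w\in L^1(0,T)$ and $\xi\in\R^n$. Define
$J=(J_0,\dots,J_q)$ by
\[
J(u)=\varphi(x(T))+\int_0^Tw(t)L(t,x(t),u(t))\,dt .
\]
For a given $0\le q'\le q$, we study the problem
\begin{equation}
\label{P}
\begin{gathered}
J_0(u)\longrightarrow\max,\qquad u\in\cU,\\
x(t)=\xi+\big(\mu*f(\cdot,x,u)\big)(t),\qquad g(t,Px(t))\ge0,\qquad t\in[0,T],\\
J_i(u)\ge0\quad(1\le i\le q'),\qquad J_i(u)=0\quad(q'<i\le q).
\end{gathered}
\end{equation}
The following hypotheses hold throughout this section.
\begin{itemize}
\item[(H1)] The functions $f$ and $L$ map $[0,T]\times\R^n\times\R^m$ to $\R^d$ and
$\R^{q+1}$, and $f,f_x,L,L_x$ are continuous. The function
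$\varphi:\R^n\to\R^{q+1}$ is $C^1$. The function $g(t,y)$ takes values in $\R^r$,
and $g,g_y$ are continuous.
\item[(H2)] For each bounded $B\subset U$ there are $\Lambda$ and $\theta<1$ with
$|f_x|\le\Lambda$ and $|M_0f_x|\le\theta$ on $[0,T]\times\R^n\times B$.
\item[(H3)] $P$ is a constant matrix and $P\mu$ has no atoms.
\item[(H4)] $\cU$ is a set of regular $U$-valued functions that contains the
constants. It is stable under concatenation along a finite partition of $[0,T]$
into intervals, and under replacing the values of one control on $Z$ by those of
another.
\end{itemize}
The second bound in (H2) is void if $0$ is not an atom. If $\mu$ is atomless, $P$
may be the identity. Problems without state constraints correspond to $P=0$, $g=1$.

The set of all regular $U$-valued functions satisfies (H4) for every $\mu$. It
consists of all bounded Borel controls when $\mu_c$ is absolutely continuous. If
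$\mu$ has finitely many atoms, then $Z$ is finite, and the piecewise continuous
controls, with arbitrary values in $U$ at the break points, also satisfy (H4).

\begin{notation}
Let $\operatorname{d}(u,u')$ be the Lebesgue measure of $\{u\ne u'\}$. A feasible
pair $(x^*,u^*)$ is a \emph{local solution} if $J_0(u)\le J_0(u^*)$ for all feasible
$u$ with $\operatorname{d}(u,u^*)$ small enough. An asterisk, as in $f^*$ or
$L_x^*$, denotes evaluation along $(x^*,u^*)$. A resonance $a$ is \emph{compatible}
if $aP\mu=0$. By (H3), $\one_D$ is compatible. Without state constraints, every
resonance is compatible.
\end{notation}

\subsection{Continuity of solutions of the control equation}

\begin{lemma}
\label{lem:wp}
Let $a:[0,T]\to[0,1]$ and $b:[0,T]\to\R^n$ be bounded Borel functions, and let
$B\subset U$ be bounded. For each Borel $u:[0,T]\to B$, the equation
$x=b+(a\mu)*f(\cdot,x,u)$ has a unique bounded Borel solution. It is bounded
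uniformly in $u$, and it is regular if $b$ and $u$ are. There is a positive measure
$\varrho\ge\delta_0$, whose atoms lie in $S$, such that any two such pairs satisfy
\begin{equation}
\label{eq:stab}
|x-x'|+\big|(L,f)(\cdot,x,u)-(L,f)(\cdot,x',u')\big|\le\varrho*\one_{\{u\ne u'\}} .
\end{equation}
For $a=\one_D$, the measure $\varrho$ can be taken concentrated on $S$.
\end{lemma}

\begin{proof}
Put $\kappa_a=\theta\delta_0+\Lambda a\one_{(0,T]}|\mu|$. By (H2),
\begin{equation}
\label{eq:lip}
\big|(a\mu)*\big(f(\cdot,x,u)-f(\cdot,x',u)\big)\big|\le\kappa_a*|x-x'| .
\end{equation}
So the right side of the equation is a contraction for the norm
$\sup_te^{-\gamma t}|x(t)|$, with $\gamma$ as in Lemma~\ref{lem:gron}. If $b$ and
$u$ are regular, it preserves the closed subspace of regular functions. The uniform
bound follows from $|x|\le|b|+|\mu|*|f(\cdot,0,u)|+\kappa_a*|x|$. Consequently
\[
|x-x'|\le C(a|\mu|)*\one_{\{u\ne u'\}}+\kappa_a*|x-x'| ,
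\]
and \eqref{eq:stab} holds with $\varrho=C'\big(\delta_0+R_{\kappa_a}*(a|\mu|)\big)$.
The statements about $S$ hold because a convolution with an atomless factor is
atomless.
\end{proof}

We write $x^u$ for the state corresponding to $u$, and $\kappa$ for $\kappa_a$ with
$a\equiv1$. Fix $u^*\in\cU$ and $x^*=x^{u^*}$. For a resonance $a$ and a control
$u$, the \emph{resonant response} $z^{a,u}$ is the solution of
\begin{equation}
\label{eq:z}
z=x^*+(a\mu)*\big(f(\cdot,z,u)-f^*\big).
\end{equation}

Now fix compatible resonances $a_1,\dots,a_k$ and controls $u_1,\dots,u_k\in\cU$.
We shall switch on each $u_i$ during a fraction $\rho_i$ of the time, at a frequency
that realizes $a_i$. For $\rho\in[0,\frac12]^k$, let
$A_i^1=[\frac14,\frac14+\rho_i)\subset\T$ and $A_i^0=\T\setminus A_i^1$. The boxes
$\Theta_\iota=\prod_iA_i^{\iota_i}$, $\iota\in\{0,1\}^k$, partition $\T^k$. Put
$v_0=u^*$. For $\iota\ne0$, put $v_\iota=u_i$, where $i$ is the first index with
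$\iota_i=1$. With $|\cdot|$ denoting Lebesgue measure, define the stochastic matrices
\[
Q^\rho_{\iota\iota'}(s)=\prod_{i=1}^k
\Big(a_i(s)\one_{\{\iota_i=\iota_i'\}}+(1-a_i(s))\,|A_i^{\iota_i'}|\Big).
\]
The limit of the switched system will be
\begin{equation}
\label{eq:relax}
y_\iota=\xi+\sum_{\iota'}(Q^\rho_{\iota\iota'}\mu)*F_{\iota'},\qquad
F_\iota=f(\cdot,y_\iota,v_\iota),\qquad\iota\in\{0,1\}^k .
\end{equation}
Because $Q^\rho$ is stochastic, the estimate \eqref{eq:lip} holds for this system
with $\kappa*\max_\iota|y_\iota-y_\iota'|$ on the right. Hence \eqref{eq:relax} has a
unique bounded solution $y^\rho$, which is regular and bounded uniformly in $\rho$.
Since $Q^\rho$ is Lipschitz in $\rho$ uniformly in $s$, Lemma~\ref{lem:gron} gives
\begin{equation}
\label{eq:liprho}
\|y_\iota^\rho-y_\iota^{\rho'}\|\le C|\rho-\rho'| .
\end{equation}
Define
\begin{align*}
\Phi(u)&=\big(J(u),\ g(\cdot,Px^u)\big),\\
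\bar\Phi(\rho)&=\Big(\varphi(y^\rho_0(T))+\sum_\iota|\Theta_\iota|
\int_0^TwL(t,y^\rho_\iota,v_\iota)\,dt,\ \ g(\cdot,Py_0^\rho)\Big).
\end{align*}
By compatibility, $Q^\rho_{\iota\iota'}=|\Theta_{\iota'}|$ a.e.\ for $|P\mu|$, so
\begin{equation}
\label{eq:Py}
Py_0^\rho=P\xi+\sum_\iota|\Theta_\iota|\,(P\mu)*F_\iota .
\end{equation}
By (H3) and Lemma~\ref{lem:reg}(ii), both $\Phi$ and $\bar\Phi$ therefore take values
in $\R^{q+1}\times C([0,T];\R^r)$.

\begin{lemma}[Resonant switching]
\label{lem:chat}
There are controls $u^{j,\rho}\in\cU$, $\rho\in[0,\frac12]^k$, such that
\begin{enumerate}
\item[(i)] $\operatorname{d}(u^{j,\rho},u^*)\le(T+1)\sum_i\rho_i$;
\item[(ii)] $\Phi(u^{j,\rho})\to\bar\Phi(\rho)$ as $j\to\infty$, uniformly in $\rho$;
\item[(iii)] $\rho\mapsto\Phi(u^{j,\rho})$ is continuous for each $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $N_j$ from Lemma~\ref{lem:avg} and put $\phi_j(t)=N_j(t-T)\in\T^k$. Define
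$\iota(t)$ by $\phi_j(t)\in\Theta_{\iota(t)}$, and set
\[
u(t)=v_{\iota(t)}(t),\qquad \tilde x(t)=y^\rho_{\iota(t)}(t),\qquad e=|x^u-\tilde x| .
\]
These objects depend on $j$ and $\rho$, and $e$ is bounded independently of both.
Let $u^{j,\rho}$ be equal to $u$ outside $Z$ and to $u^*$ on $Z$. It belongs to
$\cU$ by (H4). The $i$th coordinate of $\phi_j(t)$ lies in $A_i^1$ on a subset of
$[0,T]$ of measure at most $(T+1)\rho_i$, which proves (i).

\emph{Step 1: the residual.} Call $t$ \emph{$\varepsilon$-good} if, for each $i$, the
$i$th coordinate of $\phi_j(t)$ is at distance at least $\varepsilon$ from $\frac14$
and from $\frac14+\rho_i$. For such $t$ the boxes $\phi_j(t)-\Theta_{\iota'}$ are
$\varepsilon$-separated. For every $t$,
\[
\iota(t-s)=\iota'\iff N_js\in\phi_j(t)-\Theta_{\iota'},\qquad
Q_s\big(\phi_j(t)-\Theta_{\iota'}\big)=Q^\rho_{\iota(t)\iota'}(s).
\]
So the residual $\mathsf r=\xi+\mu*f(\cdot,\tilde x,u)-\tilde x$ is
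\[
\mathsf r(t)=\sum_{\iota'}\int\Big(\one_{\phi_j(t)-\Theta_{\iota'}}(N_js)
-Q_s\big(\phi_j(t)-\Theta_{\iota'}\big)\Big)\mu(ds)\,F_{\iota'}(t-s).
\]
By \eqref{eq:liprho}, the functions $F_{\iota'}$ range over a compact set of regular
functions. Lemmas~\ref{lem:reg}(iii) and~\ref{lem:avg} show that $\mathsf r(t)\to0$,
uniformly in $\rho$ and in $\varepsilon$-good $t$.

\emph{Step 2: convergence at good times.} Let $0<\varepsilon\le\frac14$ and
$0<\delta<\varepsilon/2$. Let $B_t$ be the set of $s\in[0,t]$ for which $t-s$ is not
$\delta$-good. If $s\in B_t$, then $N_js$ lies in one of $2k$ boxes, each having one
side of length $2\delta$ and all other sides equal to $\T$. If $t$ is
$\varepsilon$-good, the short side is at distance at least $\varepsilon/2$ from $0$.
Each box is then $\varepsilon/2$-separated and has $Q_s$-measure at most $2\delta$.
By Lemma~\ref{lem:avg}, every positive measure $\omega\ll\sigma$ satisfies
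\begin{equation}
\label{eq:bad}
\omega(B_t)\le4k\delta\,\omega([0,T])+o(1)\qquad(j\to\infty),
\end{equation}
uniformly in $\rho$ and in $\varepsilon$-good $t$. If $a_i\omega=0$ for all $i$, then
\eqref{eq:bad} is uniform in $\rho$ and in all $t$.

Take $\gamma$ and $\bar\kappa<1$ from Lemma~\ref{lem:gron}, and put
\[
\mathsf m(\varepsilon)=\limsup_{j\to\infty}\ \sup_\rho\
\sup_{t\ \varepsilon\text{-good}}e^{-\gamma t}e(t),\qquad
\mathsf m=\sup_{0<\varepsilon\le1/4}\mathsf m(\varepsilon)<\infty .
\]
By \eqref{eq:lip}, $e\le|\mathsf r|+\kappa*e$. At an $\varepsilon$-good $t$, split
the convolution into the integrals over $B_t$ and over its complement. Since
$0\notin B_t$, we have $\kappa(B_t)\le\Lambda|\mu|(B_t)$. Step~1 and \eqref{eq:bad}
give $\mathsf m(\varepsilon)\le\bar\kappa\,\mathsf m(\delta)+C\delta$. Letting
$\delta\to0$ we obtain $\mathsf m\le\bar\kappa\,\mathsf m$, so $\mathsf m=0$. The
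time $T$ is $\frac14$-good and $\iota(T)=0$. Hence $x^u(T)\to y_0^\rho(T)$ uniformly
in $\rho$.

\emph{Step 3: integrals and outputs.} Let $(\omega,G)$ be either $(P\mu,f)$ or
$(w(T-s)\,ds,L)$. Then $|\omega|\ll\sigma$, and $a_i\omega=0$ for all $i$ by
compatibility or by Remark~\ref{rem:res}. From $\mathsf m=0$ and \eqref{eq:bad},
which now holds for all $t$, we get $\||\omega|*e\|\to0$ uniformly in $\rho$. As $G$
is locally Lipschitz in $x$, we may replace $x^u$ by $\tilde x$ in
$\omega*G(\cdot,x^u,u)$. The last statement of Lemma~\ref{lem:avg} then gives
\[
\Big\|\omega*G(\cdot,x^u,u)-\sum_\iota|\Theta_\iota|\,
\omega*G(\cdot,y^\rho_\iota,v_\iota)\Big\|\longrightarrow0
\]
uniformly in $\rho$. For the first pair we use \eqref{eq:Py}, and for the second we
evaluate at $T$. Together with Step~2, this shows that $\Phi(u)\to\bar\Phi(\rho)$
uniformly.

\emph{Step 4: the change on $Z$.} By \eqref{eq:stab}, the states of $u$ and
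$u^{j,\rho}$ agree outside the countable set $Z+S$. The integrals in $J$ and the
output $Px=P\xi+(P\mu)*f$ are therefore the same for both. Since $\Theta_0$ contains
$O=(-\frac14,\frac14)^k$, the terminal states differ by at most
$\varrho(\{s\in S:N_js\notin O\})$. This tends to zero by dominated convergence,
because $N_js\to0$ for each $s\in S$. This proves (ii).

\emph{Step 5: continuity.} Fix $j$ and let $\rho'\to\rho$. The set
$E=\{u^{j,\rho}\ne u^{j,\rho'}\}$ is disjoint from $Z$. It is covered by a bounded
number of intervals whose lengths tend to zero. Thus $\|\omega*\one_E\|\to0$ for
every atomless positive measure $\omega$. The set $T-E$ contains no atom of
$\varrho$, so $(\varrho*\one_E)(T)\to0$. For the two measures $\omega$ of Step~3,
$|\omega|*\varrho$ is atomless, so $\||\omega|*\varrho*\one_E\|\to0$. Now
\eqref{eq:stab} gives (iii).
\end{proof}

\subsection{Differentiability of solutions}

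Let $K\eta=\mu*(f_x^*\eta)$. Since $|K\eta|\le\kappa*|\eta|$, the series
$\sum_jK^j$ converges in operator norm on bounded Borel functions, and its sum
preserves regularity. For a compatible resonance $a$ and $u\in\cU$, put
\begin{equation}
\label{eq:eta}
\begin{gathered}
\Delta f=f(\cdot,z^{a,u},u)-f^*,\qquad\Delta L=L(\cdot,z^{a,u},u)-L^*,\\
\eta=(I-K)^{-1}\big[((1-a)\mu)*\Delta f\big],
\end{gathered}
\end{equation}
and
\[
\Phi'(a,u)=\Big(\varphi_x^*\eta(T)+\int_0^Tw\,(L_x^*\eta+\Delta L)\,dt,\ \
g_y^*P\eta\Big).
\]
The last component is continuous, because $P\eta=(P\mu)*(f_x^*\eta+\Delta f)$.

\begin{lemma}[Differentiability of the limit system]
\label{lem:diff}
As $\rho\to0$,
\[
\bar\Phi(\rho)=\Phi(u^*)+\sum_{i=1}^k\rho_i\,\Phi'(a_i,u_i)+o(|\rho|).
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i\in\{0,1\}^k$ be the $i$th unit vector, and denote by
$\Delta_if,\Delta_iL,\eta_i$ the functions \eqref{eq:eta} for $(a_i,u_i)$. At
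$\rho=0$ we have $Q_{00}=1$, $Q_{\epsilon_i\epsilon_i}=a_i$ and
$Q_{\epsilon_i0}=1-a_i$, and the other entries of these rows vanish. By uniqueness,
$y_0^0=x^*$ and $y^0_{\epsilon_i}=z^{a_i,u_i}$.

For general $\rho$, $Q^\rho_{0\epsilon_i}=(1-a_i)\rho_i+O(|\rho|^2)$, and
$Q^\rho_{0\iota}=O(|\rho|^2)$ if $\iota$ has at least two nonzero entries. The
equation for $y_0^\rho$ can be written as
\[
y_0^\rho-x^*=\mu*(F_0-f^*)+\sum_{\iota\ne0}(Q^\rho_{0\iota}\mu)*(F_\iota-F_0).
\]
By \eqref{eq:liprho} and (H1), uniformly in $t$,
\[
F_0-f^*=f_x^*(y_0^\rho-x^*)+o(|\rho|),\qquad
F_{\epsilon_i}-F_0=\Delta_if+O(|\rho|).
\]
Hence $(I-K)(y_0^\rho-x^*)=\sum_i\rho_i((1-a_i)\mu)*\Delta_if+o(|\rho|)$, that is,
$y_0^\rho=x^*+\sum_i\rho_i\eta_i+o(|\rho|)$. In the same way, using
$|\Theta_{\epsilon_i}|=\rho_i+O(|\rho|^2)$,
\[
\sum_\iota|\Theta_\iota|\,L(\cdot,y_\iota^\rho,v_\iota)
=L^*+\sum_i\rho_i(L_x^*\eta_i+\Delta_iL)+o(|\rho|).
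\]
Substituting both expansions in the definition of $\bar\Phi$ gives the result.
\end{proof}

\subsection{The maximum principle}

\begin{theorem}[Resonant maximum principle for \eqref{P}]
\label{thm:main}
Assume (H1)--(H4), and let $(x^*,u^*)$ be a local solution of \eqref{P}. Then there
are $c=(c_0,\dots,c_q)\in\R^{q+1}$ and measures $\nu,p,\lambda$, with values in
$\R^r,\R^n,\R^d$, that satisfy:
\begin{itemize}
\item the nontriviality condition $(c,\nu)\ne(0,0)$;
\item the sign and slackness conditions
\begin{equation}
\label{eq:slack}
c_0,\dots,c_{q'}\ge0,\quad\nu\ge0,\quad c_iJ_i(u^*)=0\ \ (1\le i\le q'),\quad
\int g^*\cdot d\nu=0;
\end{equation}
\item the adjoint system, whose last term is the transversality condition,
\begin{equation}
\label{eq:adj}
\lambda=\mu^\star p,\qquad
p=f_x^{*\top}\lambda+w\,L_x^{*\top}c\,dt+P^\top g_y^{*\top}\nu
+\varphi_x^{*\top}c\,\delta_T;
\end{equation}
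\item the resonant maximum condition: for every compatible resonance $a$ and every
$u\in\cU$, with $z=z^{a,u}$ given by \eqref{eq:z},
\begin{equation}
\label{eq:max}
\cE_a(u):=\int_0^Tw\,c\cdot\big(L(t,z,u)-L^*\big)dt
+\int\big(f(t,z,u)-f^*\big)\cdot d\lambda-\int(z-x^*)\cdot dp\ \le\ 0 .
\end{equation}
\end{itemize}
The multipliers do not depend on $a$ or $u$.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of pairs $(c,\nu)$ that satisfy \eqref{eq:slack} and
$\sum_i|c_i|+\sum_l\nu_l([0,T])=1$. Since $\nu\ge0$, it is a weak$^*$ compact subset
of the dual of $\R^{q+1}\times C([0,T];\R^r)$.

Take finitely many pairs $(a_i,u_i)$, $1\le i\le k$. By Lemma~\ref{lem:chat}(i),
there is $\delta>0$ such that the controls $u^{j,\rho}$, $\rho\in[0,\delta]^k$, lie
in the neighborhood where $u^*$ is optimal. Regard
\[
\big(J_0-J_0(u^*),J_1,\dots,J_{q'},\,g(\cdot,Px)\big)
\]
as one continuous function on the disjoint union $\Omega$ of $q'+1$ points and $r$
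copies of $[0,T]$. Let $G^j_1(\rho)$ be its value at $u^{j,\rho}$, and let
$G^j_2(\rho)=(J_{q'+1},\dots,J_q)(u^{j,\rho})$. By optimality, $G_1^j>0$ and
$G_2^j=0$ never hold together. Lemmas~\ref{lem:chat} and~\ref{lem:diff} supply the
other hypotheses of Lemma~\ref{lem:mult}. After normalization, that lemma gives
$(c,\nu)\in\mathcal M$ such that
\begin{equation}
\label{eq:ineq}
\big\langle(c,\nu),\Phi'(a,u)\big\rangle\le0
\end{equation}
for $(a,u)=(a_i,u_i)$, $1\le i\le k$.

For each pair $(a,u)$, condition \eqref{eq:ineq} defines a closed subset of
$\mathcal M$. We have shown that these sets have the finite intersection property.
So one element $(c,\nu)\in\mathcal M$ satisfies \eqref{eq:ineq} for all pairs.

Put $p_0=wL_x^{*\top}c\,dt+P^\top g_y^{*\top}\nu+\varphi_x^{*\top}c\,\delta_T$. By
Lemma~\ref{lem:dual}, the transpose of $K$ acts on measures by
$K^\star p=f_x^{*\top}\mu^\star p$. In total variation,
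$\|(K^\star)^j\|\le\|K^j\|$. Thus $p=\sum_j(K^\star)^jp_0$ and $\lambda=\mu^\star p$
form the unique solution of \eqref{eq:adj}. With the notation \eqref{eq:eta},
\begin{align*}
\int\eta\cdot dp_0&=\int(\eta-K\eta)\cdot dp
=\int\big[((1-a)\mu)*\Delta f\big]\cdot dp\\
&=\int\Delta f\cdot d\lambda-\int(z-x^*)\cdot dp ,
\end{align*}
where the last step uses \eqref{eq:z}. The left side of \eqref{eq:ineq} equals
$\int w\,c\cdot\Delta L\,dt+\int\eta\cdot dp_0$, and hence it equals $\cE_a(u)$.
\end{proof}

\begin{remark}
\label{rem:dens}
The last computation also shows that
\begin{equation}
\label{eq:max2}
\cE_a(u)=\int_0^Tw\,c\cdot\Delta L\,dt
+\int\Delta f\cdot d\big[((1-a)\mu)^\star p\big].
\end{equation}
For $p\in L^1$ we have $|K^\star p(t)|\le\int|p(t+s)|\,\kappa(ds)$. So if $p_0$ has
an integrable density, or a bounded one, then the same is true of $p$ and $\lambda$.
\end{remark}

For the minimal resonance, \eqref{eq:max} can be made pointwise. One changes the
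control at a single instant and adds up the effects at the times reached through the
atoms. Let
\[
H(t,x,u,\psi)=w(t)\,c\cdot L(t,x,u)+\psi\cdot f(t,x,u),
\]
and let $\mu_c^\star p=\psi(t)\,dt+\lambda_s$ be the Lebesgue decomposition. Let
$u^{\tau,v}$ be equal to $v$ at the instant $\tau$ and to $u^*$ elsewhere, and let
$z^{\tau,v}$ be the solution of \eqref{eq:z} with $a=\one_D$ and $u=u^{\tau,v}$.

\begin{corollary}[Pointwise condition]
\label{cor:point}
In Theorem~\ref{thm:main}, for a.e.\ $\tau$ and all $v\in U$,
\begin{equation}
\label{eq:point}
\sum_{t\in\tau+S,\ t\le T}\Big[H\big(t,z^{\tau,v}(t),u^{\tau,v}(t),\psi(t)\big)
-H\big(t,x^*(t),u^*(t),\psi(t)\big)\Big]\le0 .
\end{equation}
If $\mu$ has no atoms, then $\lambda=\psi\,dt+\lambda_s$ and
\[
H(t,x^*(t),u^*(t),\psi(t))=\max_{v\in U}H(t,x^*(t),v,\psi(t))\quad\text{for a.e.\ }t .
\]
In that case $u^*(t)$ also maximizes
$v\mapsto\frac{d\lambda_s}{d|\lambda_s|}(t)\cdot f(t,x^*(t),v)$ over $U$, for
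$|\lambda_s|$-a.e.\ $t$.
\end{corollary}

\begin{proof}
Fix $v\in U$ and take $a=\one_D$. For a Borel set $E$, let $u_E$ be $v$ on $E$ and
$u^*$ elsewhere, and let $X_E=(\Delta L,\Delta f)$ be the corresponding increment. By
Lemma~\ref{lem:wp}, there is a measure $\varrho$ on $S$ with
\begin{equation}
\label{eq:X}
|X_E(t)-X_{E'}(t)|\le\varrho\big(t-(E\triangle E')\big),\qquad X_\emptyset=0 .
\end{equation}
Put $\omega=(w\,c\,dt,\ \mu_c^\star p)$. By \eqref{eq:max} and \eqref{eq:max2},
$\int X_I\cdot d\omega\le0$ for every interval $I$.

Partition an interval $I$ into intervals $I_l$. We claim that, as the mesh tends to
zero,
\[
\sum_lX_{I_l}(t)\longrightarrow\sum_{s\in S}\one_I(t-s)\,X_{\{t-s\}}(t)
\quad\text{uniformly in }t .
\]
Choose a finite $S_0\subset S$ with $\varrho(S\setminus S_0)<\varepsilon$. When the
mesh is smaller than the gaps of $S_0$, each $E_l=I_l\cap(t-S_0)$ has at most one
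point. By \eqref{eq:X}, $\sum_l|X_{I_l}(t)-X_{E_l}(t)|<\varepsilon$. Also,
$\sum_lX_{E_l}(t)$ is the part of the series above with $s\in S_0$, and the rest of
that series has norm less than $\varepsilon$. This proves the claim.

The function $(\tau,t)\mapsto z^{\tau,v}(t)$ is Borel, as a uniform limit of Picard
iterates. Therefore
\[
\Xi(I)=\sum_{s\in S}\int\one_I(t-s)\,X_{\{t-s\}}(t)\cdot\omega(dt)
\]
defines a finite signed measure. By the claim it is nonpositive on intervals, so
$\Xi\le0$. The density of its absolutely continuous part is the left side of
\eqref{eq:point}.

This proves \eqref{eq:point} for a.e.\ $\tau$ and all $v$ in a countable dense subset
of $U$. Each term is continuous in $v$, by Lemma~\ref{lem:gron}. For $v$ in a bounded
set, the terms are dominated by $C\varrho(\{s\})(|w|+|\psi|)(\tau+s)$, which is
summable over $s\in S$ for a.e.\ $\tau$. So \eqref{eq:point} extends to all $v\in U$.

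If $\mu$ is atomless, then $S=\{0\}$ and $z^{\tau,v}=x^*$. The last assertion follows
in the same way from the singular part of $\Xi$.
\end{proof}

We now return to the problem of \cite{NT}, with an arbitrary control set:
\begin{equation}
\label{Pfrac}
\int_0^Tw(t)L(t,x,u)\,dt\longrightarrow\max,\qquad
{}_CD^\ell_{0+}x=f(t,x,u),\qquad u\in\cU .
\end{equation}

\begin{corollary}[Fractional systems]
\label{cor:frac}
Let $\ell$ be a general analytic kernel as in Lemma~\ref{lem:res}(i), or an
unbounded kernel as in Lemma~\ref{lem:res}(ii), and let $\mu$ be its resolvent.
Assume (H1), (H2) and (H4), and put $H=wL+\lambda\cdot f$. If $(x^*,u^*)$ is a local
solution of \eqref{Pfrac}, then there is $\lambda\in L^1$ such that
$I^\ell_{T-}\lambda$ has an absolutely continuous representative,
\[
{}_{RL}D^\ell_{T-}\lambda=\nabla_xH^*\ \text{ a.e.},\qquad I^\ell_{T-}\lambda(T)=0,
\]
and, for a.e.\ $t$ and all $v\in U$,
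\begin{equation}
\label{eq:excess}
H(t,\zeta,v,\lambda(t))-H^*(t)-\nabla_xH^*(t)\cdot(\zeta-x^*(t))\le0 .
\end{equation}
Here $\zeta$ is the unique solution of
$\zeta=x^*(t)+M_0\big(f(t,\zeta,v)-f^*(t)\big)$. For unbounded $\ell$ we have
$\zeta=x^*(t)$, and \eqref{eq:excess} is Pontryagin's maximum condition. In all
cases, if $U$ is open and $f,L$ are $C^1$ in $(x,u)$, then $\nabla_uH^*=0$ a.e.
\end{corollary}

\begin{proof}
Here $q=0$, $\varphi=0$ and $\nu=0$, so we may take $c_0=1$. By
Remark~\ref{rem:dens}, $p$ and $\lambda$ are integrable, and $p=\nabla_xH^*$.
Lemma~\ref{lem:dual} gives $I^\ell_{T-}\lambda(t)=\int_t^Tp\,ds$, which is the
adjoint equation with its terminal condition. By Lemma~\ref{lem:res}, $S=\{0\}$, and
so $\psi=\lambda-M_0p$. Substituting this in \eqref{eq:point} and using the equation
for $\zeta$ gives \eqref{eq:excess}. In the $C^1$ case, (H2) implies
$\zeta-x^*(t)=O(|v-u^*(t)|)$. The left side of \eqref{eq:excess} is then
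$\nabla_uH^*\cdot(v-u^*(t))+o(|v-u^*(t)|)$, and so $\nabla_uH^*=0$.
\end{proof}

The last statement is the weak principle of \cite{NT}, in the setting of
Remark~\ref{rem:int} and with $\lambda_0=1$. For the remaining order $\alpha=1$, the
integrated equation has a continuous kernel and Corollary~\ref{cor:point} applies
directly.

The next result compares \eqref{eq:max} with \emph{Pontryagin's condition}, by which
we mean \eqref{eq:max} with $z$ replaced by $x^*$.

\begin{proposition}[Sharpness]
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Pontryagin's condition is necessary for all problems \eqref{P} that
satisfy (H1)--(H4) if and only if $\mu$ has no atoms.
\item[(ii)] Suppose that $\mu_c$ is absolutely continuous, $w$ and $U$ are bounded,
$q=0$, $\varphi=0$, and there is no state constraint. Let $u^*\in\cU$ be arbitrary,
and let $p,\lambda$ solve \eqref{eq:adj} with $c_0=1$, $\nu=0$. Then
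\[
J(u)-J(u^*)=\cE_{\one_D}(u)+o(\operatorname{d}(u,u^*)).
\]
Thus \eqref{eq:max} excludes every gain of first order in $\operatorname{d}(u,u^*)$.
\item[(iii)] Suppose that $\mu$ has a resonance with $a\mu=\mu$, that $\varphi=0$,
and that there is no state constraint. Then a local solution, with the multiplier
$c$ of Theorem~\ref{thm:main}, maximizes $c\cdot J$ over all of $\cU$. If $c_0>0$, in
particular if $q=0$, it is a global solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\mu$ is atomless, take $a=\one_D=0$ in Theorem~\ref{thm:main}. Conversely,
let $h<T$ be an atom, and let $b$ be a unit vector with $M:=|M_hb|>0$. Choose
$0<\delta<T-h$ with $|\mu|((h-\delta,h+\delta)\setminus\{h\})\le M/2$, and a smooth
$\chi\not\equiv0$ supported in $(0,\delta)$. Consider the problem with no endpoint,
isoperimetric or state constraints, and with
\[
\xi=0,\quad U=[-1,1],\quad f=\chi(t)u\,b,\quad w=1,\quad\varphi=0,\quad
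L=\tfrac18M^2\chi(t)^2u^2-|x|^2 .
\]
For $t\in(h,h+\delta)$, only lags in $(h-\delta,h+\delta)$ contribute to $x(t)$. By
Young's inequality, $\|x\|_{L^2(h,h+\delta)}\ge\frac M2\|\chi u\|_{L^2}$. Hence
$J\le0$, and $u^*=0$, $x^*=0$ is optimal. Any multipliers have $c_0>0$ and
$p=\lambda=0$. Pontryagin's condition for $u\equiv1$ would give
$\int\chi^2dt\le0$, which is false.

(ii) By Remark~\ref{rem:dens}, $\lambda$ and $p=\nabla_xH^*$ are bounded, where
$H=wL+\lambda\cdot f$. Put $x=x^u$, $z=z^{\one_D,u}$, $E=\{u\ne u^*\}$ and
\[
W(y)=\int_0^T\big[H(t,y,u,\lambda)-H^*-p\cdot(y-x^*)\big]dt .
\]
Then $W(z)=\cE_{\one_D}(u)$ by definition, and $W(x)=J(u)-J(u^*)$ by
Lemma~\ref{lem:dual}. By Lemma~\ref{lem:wp}, there is a measure $\varrho$,
independent of $u$, such that $e=\varrho*\one_E$ dominates
$\one_E+|x-x^*|+|z-x^*|+|f(\cdot,x,u)-f^*|$. Note that $\|e\|_{L^1}\le C|E|$. Next,
\[
x-z=\mu_d*\big(f(\cdot,x,u)-f(\cdot,z,u)\big)+\mu_c*\big(f(\cdot,x,u)-f^*\big).
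\]
Lemma~\ref{lem:gron} gives $\|x-z\|\le C\||\mu_c|*\one_E\|$. This tends to zero with
$|E|$, by absolute continuity. By (H1), for each $\varepsilon>0$ we have
$|\nabla_xH(t,y,u,\lambda)-p|\le\varepsilon+C_\varepsilon e$ for all $y$ on the
segment from $z(t)$ to $x(t)$. Therefore
\[
|W(x)-W(z)|\le\int_0^T|x-z|\,(\varepsilon+C_\varepsilon e)\,dt
\le C\big(\varepsilon+C_\varepsilon\|x-z\|\big)|E| ,
\]
which proves the claim.

(iii) For this resonance $z^{a,u}=x^u$. By \eqref{eq:max2}, condition \eqref{eq:max}
reads $c\cdot(J(u)-J(u^*))\le0$ for all $u\in\cU$. For feasible $u$, this and
\eqref{eq:slack} give $c_0(J_0(u)-J_0(u^*))\le0$.
\end{proof}

When $\mu$ has a singular continuous part, we do not know whether the conditions
\eqref{eq:max} exclude every first-order gain, as they do in (ii). For such kernels we
also make no claim about controls that are merely measurable.

\begin{example}[A bounded analytic kernel]
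Let $\ell(t)=e^{-t}$, a Caputo--Fabrizio kernel. Its resolvent is $\mu=\delta_0+dt$.
For $b>0$, consider
\[
\int_0^T(bu^2-x^2)\,dt\longrightarrow\max,\qquad{}_CD^\ell_{0+}x=u,\qquad
\xi=0,\qquad|u|\le1 .
\]
With $y(t)=\int_0^tu$ we have $x=u+y$ and $\int x^2=\int u^2+y(T)^2+\int y^2$. So
$u^*=0$ is optimal for $b\le1$. Along it $\lambda=0$, and the Hamiltonian $bv^2$ has
a strict \emph{minimum} at $v=0$. On the other hand $\zeta=v$, and \eqref{eq:excess}
reads $(b-1)v^2\le0$. By Corollary~\ref{cor:frac}, $u^*=0$ is optimal exactly when
$b\le1$. The weak principle holds for every $b$ and cannot detect this threshold.
\end{example}

\begin{example}[An unbounded resonant kernel]
\label{ex:sing}
We use a lacunary construction of a kind familiar from infinitely divisible laws
\cite{Orey}. Let
\[
\ell(t)=\#\{n\ge1:1/n!>t\}.
\]
This kernel is nonincreasing, integrable and unbounded, so its resolvent $\mu$ is
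atomless. On $[0,\infty)$ it satisfies
\[
\frac1{\hat\mu(s)}=s\hat\ell(s)=\sum_{n\ge1}\big(1-e^{-s/n!}\big),
\qquad\operatorname{Re}s>0 .
\]
The terms with $n\le j$ are the same at $s=1$ and at $s=1+2\pi\ii j!$. The remaining
terms differ in total by at most $2\pi\sum_{n>j}j!/n!\le2\pi/j$. Hence
$\hat\mu(1+2\pi\ii j!)\to\hat\mu(1)$, and
\[
\int e^{-t}\big(1-\cos(2\pi j!\,t)\big)\,\mu(dt)\longrightarrow0 .
\]
So $e^{2\pi\ii lj!t}\to1$ in $\mu$-measure on $[0,T]$, for each integer $l$. By the
Riemann--Lebesgue lemma, $\mu$ is singular. The indicator $a$ of a Lebesgue null set
carrying $\mu$ is therefore a resonance, and $a\mu=\mu$. By
Proposition~\ref{prop:sharp}(iii), for this kernel every local solution of
\eqref{Pfrac} is global, for all data satisfying (H1), (H2) and (H4).

In particular, take $f=u$, $\xi=0$, $U=[-1,1]$, $w=1$ and $L=bx^2-u^2$. The control
$u^*=0$ has $\lambda=0$ and satisfies Pontryagin's condition strictly, for every $b$.
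For $u\equiv1$, however,
\[
\cE_a(u)=b\int_0^T\mu([0,t])^2dt-T,
\]
which is positive for large $b$. Theorem~\ref{thm:main} then shows that $u^*$ is not
a local solution. Thus the new principle can be strictly stronger than Pontryagin's
for an atomless kernel. The effect is due to the resonance. For an integrable kernel
$k$, the bound $|k*u|^2\le(|k|*\one_{\{u\ne0\}})(|k|*u^2)$ shows that $u^*=0$ is a
local solution for every $b$.
\end{example}

\subsection{Calculus of variations}

Let $\ell$ be as in Lemma~\ref{lem:res}(i), with resolvent $M_0\delta_0+k(t)\,dt$.
Take $f=u$, $U=\R^n$ and no state constraint, so that $u={}_CD^\ell_{0+}x$. Then
\eqref{P} is a fractional variational problem. The constraints on $J_1,\dots,J_q$
include fixed endpoints and isoperimetric conditions. We obtain an integrated
Euler--Lagrange equation together with a Weierstrass condition, in which the state
also varies when $\alpha=0$.

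\begin{corollary}
\label{cor:cv}
Let $L$ be $C^1$ in $(x,u)$, and let $(x^*,u^*)$ be a local solution of this problem.
There is $c\ne0$, satisfying \eqref{eq:slack}, such that $\cL=w\,c\cdot L$ satisfies,
for a.e.\ $t$,
\[
\nabla_u\cL^*(t)+M_0\nabla_x\cL^*(t)+\int_t^Tk(s-t)\nabla_x\cL^*(s)\,ds
+k(T-t)\,\varphi_x^{*\top}c=0
\]
and, for all $h\in\R^n$,
\[
\cL\big(t,x^*(t)+M_0h,\,u^*(t)+h\big)\le
\cL^*(t)+\big(M_0\nabla_x\cL^*(t)+\nabla_u\cL^*(t)\big)\cdot h .
\]
\end{corollary}

\begin{proof}
Since $f_x=0$ and $\nu=0$, \eqref{eq:adj} gives
$p=\nabla_x\cL^*dt+\varphi_x^{*\top}c\,\delta_T$. Hence
\[
\psi(t)=\int_t^Tk(s-t)\nabla_x\cL^*(s)\,ds+k(T-t)\,\varphi_x^{*\top}c .
\]
Here $S=\{0\}$, so \eqref{eq:point} says that
$h\mapsto\cL(t,x^*(t)+M_0h,u^*(t)+h)+\psi(t)\cdot h$ is maximal at $h=0$. Its gradient
vanishes there, which is the first assertion. Eliminating $\psi(t)$ gives the second.
\end{proof}

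\end{document}
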